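# Retrial Probes Balance the Orbits of a Retrial Supermarket Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the retrial supermarket model of Li, Wang, Lui and Wang, a primary customer probes $d_1$ of $N$ servers and a retrial customer probes $d_2$. A blocked customer stays in the orbit it first joined until it is served, so the second choice number never moves anyone between orbits. We ask whether it can balance the orbits nevertheless, and show that it does.

We consider the stationary exponential model as $N\to\infty$, with a fixed load below one, fixed choice numbers $(d_1,d_2)\ne(1,1)$, and any bounded sequence of retrial rates $\theta$. We determine how far the longest and the shortest orbit lie from the average orbit, up to an error that is bounded in probability. If $d_1=1$, $d_2\ge2$ and $\theta=O(\log^{-2}N)$, both distances are explicit multiples of $\log N$, given by roots of quadratic equations, although the orbits have size of order $1/\theta$. If $d_1\ge2$, the longest orbit exceeds the average by $\log\log N/\log d_1$. In contrast, if $d_1=1$ and retrial customers ignore orbit sizes, the imbalance is at least of order $\theta^{-1/2}$ as $\theta\to0$.

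## 1 Introduction

Retrial queues describe systems whose blocked customers wait in an orbit and ask for service again later. Li, Wang, Lui and Wang [11] combined them with randomized load balancing. They attached an orbit to each of $N$ servers and introduced two choice numbers, $d_1$ for primary customers and $d_2$ for retrial customers. Related models include the two-orbit system of Dimitriou [7], whose blocked customers join the shorter orbit, and the loss system of Cuesta et al. [6], whose customers retry at once.

The ordinary supermarket model goes back to Vvedenskaya et al. [18] and Mitzenmacher [16]. Luczak and McDiarmid showed that its longest queue has length $\log\log N/\log d+O(1)$ [14]. They proved the same for bins from which every ball departs at a fixed rate [13]. For balls and bins, Azar et al. [1] obtained this order by layered induction, and Berenbrink et al. [3] showed that the excess over the average does not grow with the number of balls. Deletions in heavily loaded systems are studied in [2, 4]. Weaker rules, such as the $(1+\beta)$-choice rule, leave a gap of order $\log N$. Peres et al. [17] and Los and Sauerwald [12] determined that gap up to constant factors.

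In all these balancing rules, an arriving item is steered towards a short queue. The model of [11] with $d_1=1$ has no such steering: a blocked customer joins the orbit of the one server it probed and never changes orbit. The only comparison is made by a customer who is *leaving* an orbit, and it concerns other orbits, since this customer takes the idle probed server whose orbit is shortest. We ask whether this comparison has any effect on the balance of the orbits. To our knowledge, the question has not been considered.

It has a strong effect. An orbit is fed only while its server is busy. Retrial customers keep the servers with short orbits busier, so these servers block more primary customers and their orbits catch up.

This paper makes three contributions, all for the stationary model with fixed load and choice numbers and with bounded retrial rates. The first is to prove that this mechanism keeps every orbit within $O(\log N)$ of the average, however slow the retrials are, and that the bound fails for slow retrials without it. The second is to locate the longest and the shortest orbit up to a bounded error, for every $(d_1,d_2)\neq(1,1)$. One formula covers the whole range from orbits of bounded mean to arbitrarily heavy orbits. We know of no earlier result of this additive precision for the logarithmic gap of a weak balancing rule. The third is to compute the constants, which show that no fixed number of retrial probes can replace a second primary probe when retrials are slow.

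The hyperbolic cosine potential used below comes from [17], and correcting it for the server states is an instance of the perturbed test function method [9]. The plan of refining a rough bound over a short time window follows Talwar and Wieder [19]. The doubly logarithmic case adapts the layered induction of [1, 13].

Section 2 gives the model and the results. Section 3 confines the orbits near their average. Section 4 studies a single extreme orbit, and Section 5 proves the main theorem. Section 6 computes the constants and treats retrials that ignore orbit sizes. Section 7 concludes.

## 2 A Retrial Supermarket Model

### 2.1 Model description

There are $N$ servers with exponential service times of rate $1$. Each has an orbit and no waiting room. Primary customers arrive as a Poisson process of rate $\rho N$, where $0<\rho<1$.

A primary customer probes $d_1$ servers, independently and uniformly. If some are idle, it takes an idle one with the shortest orbit. Otherwise it joins the shortest probed orbit. Each customer in an orbit retries at rate $\theta$ and probes $d_2$ servers in the same way. If some are idle, it takes an idle one with the shortest orbit. Otherwise it stays where it is. Ties are broken uniformly.

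The parameters $\rho,d_1,d_2,\theta_0$ are fixed, and $\theta=\theta_N$ is any sequence in $(0,\theta_0]$.

**Remark 1.** This is the model described in Section 2.1 of [11]. The differential equations of [11] do not describe it exactly. For $d_1=d_2=1$ they are the equations of a customer who retries at its own server, whereas the description has it probe a random server. We work with the Markov process itself and use no result of [11].

### 2.2 The Markov process

Let $s_i=1$ if server $i$ is busy and $s_i=0$ otherwise, and let $X_i$ be the size of its orbit. Write
$$Q=\sum_iX_i,\qquad \bar X=Q/N,\qquad r=\theta\bar X,\qquad b=\frac1N\sum_is_i .$$
Let $w_k$ and $v_k$ be the fractions of servers that are busy, respectively idle, and have at least $k$ customers in orbit. Put
$$\varphi(v)=\rho d_1(b+v)^{d_1-1}+rd_2(b+v)^{d_2-1},\qquad \psi(w)=\rho d_1w^{d_1-1}.$$
Counting the outcomes of the probes gives the following rates for a server with $X_i=k$.

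- If busy, it becomes idle at rate $1$.
- If idle, it is seized at rate $\alpha_i$, the mean of $\varphi$ over $[v_{k+1},v_k]$.
- If busy, its orbit grows at rate $\beta_i$, the mean of $\psi$ over $[w_{k+1},w_k]$.
- In either state, its orbit shrinks at rate $\delta_i=\theta X_i(1-b^{d_2})$.

A successful retrial combines one shrinking with one seizure. Both concern the same server $i$ at rate at most $d_2\theta X_i/N$. No other transition combines two of these moves. We denote the generator by $\mathcal L$.

### 2.3 Main results

Set
$$\nu=1-\rho^{d_2},\qquad \delta_*=\rho^{d_1+1},\qquad r_*=\delta_*/\nu,\qquad m=\lfloor r_*/\theta\rfloor .$$
Let $z(\alpha,\beta,\delta)$ be the larger root of
$$(\beta z-\delta)\big((\alpha+\delta)z-\delta\big)=\delta z. \tag{1}$$
Define
$$\alpha^-=\rho d_1+r_*d_2,\qquad \beta^-=d_1\rho^{d_1},$$
and, when $d_1=1$,
$$\alpha^+=\rho+r_*d_2\rho^{d_2-1},\qquad \beta^+=\rho .$$
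Finally, put
$$\Pi_j^+=\prod_{k=m+1}^{m+j}z(\alpha^+,\beta^+,\theta\nu k)\quad(j\ge0),\qquad
\Pi_j^-=\prod_{k=m-j+1}^{m}\frac1{z(\alpha^-,\beta^-,\theta\nu k)}\quad(0\le j\le m),$$
and let $G^\pm$ be the largest $j$ with $\Pi^\pm_j\le N$.

All statements refer to the stationary process, which exists for large $N$ by Lemma 1. The symbol $O_P(1)$ denotes a tight sequence as $N\to\infty$.

**Theorem 1.** *Suppose $(d_1,d_2)\ne(1,1)$.*

*(a) We have $\bar X-\min_iX_i=G^-+O_P(1)$.*

*(b) If $d_1=1$, then $\max_iX_i-\bar X=G^++O_P(1)$.*

*(c) If $d_1\ge2$, then $\max_iX_i-\bar X=\log\log N/\log d_1+O_P(1)$.*

**Corollary 1.** *Suppose $(d_1,d_2)\ne(1,1)$, and let $z^\pm=z(\alpha^\pm,\beta^\pm,\delta_*)$, with the sign $+$ used only for $d_1=1$. Then $z^-<1<z^+$ and $G^\pm\le\log N/|\log z^\pm|$. If $\theta=O(\log^{-2}N)$, then*
$$\bar X-\min_iX_i=\frac{\log N}{\log(1/z^-)}+O_P(1),$$
*and, when $d_1=1$,*
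$$\max_iX_i-\bar X=\frac{\log N}{\log z^+}+O_P(1).$$

Call the retrials *blind* if a retrial customer takes the first idle server among its probes. For $d_2=1$ this is the original rule. The process $(b,Q)$ has the same law under both rules, so the mean delay is also the same.

**Theorem 2.** *Suppose that $d_1=1$ and the retrials are blind. There is a constant $C$ such that, uniformly in $x\ge0$,*
$$\mathbf P\Big(\max_i|X_i-\bar X|\le x\Big)\le C(x+1)\sqrt\theta+o(1).$$

Throughout the proofs $N$ is large, and
$$\ell=\log N,\qquad \varepsilon=N^{-1/4},\qquad T=\ell^9 .$$
The positive constants $c,C$ depend only on $\rho,d_1,d_2,\theta_0$ and may change from line to line. We write $A\asymp B$ for $cB\le A\le CB$.

## 3 Confinement of the Orbits

### 3.1 The two global variables

Let $\mathcal E=\{|b-\rho|\le5\varepsilon,\ |r-r_*|\le5\varepsilon\}$.

**Lemma 1.** *For all $d_1,d_2\ge1$, with ordinary or blind retrials, the process is positive recurrent for large $N$, and*
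$$\mathbf E[(1+r)\mathbf 1_{\mathcal E^c}]\le \exp(-cN^{1/4}).$$

**Proof.** The variable $Q$ rises at rate $N\rho b^{d_1}$ and falls at rate $Nr(1-b^{d_2})$. The variable $Q+Nb$ rises at rate $N\rho$ and falls at rate $Nb$. The function
$$\Gamma(b,r)=\rho b^{d_1}-r(1-b^{d_2})$$
increases in $b$, is nonincreasing in $r$, and vanishes at $(\rho,r_*)$.

Fix a sign $\sigma=\pm1$ and a small constant $a>0$. Put
$$x=\sigma N(b-\rho),\quad y=\sigma(Q-Nr_*/\theta),\quad y_0=\varepsilon N/\theta,\quad \zeta=\varepsilon^2,$$
$$F_1=e^{\zeta y},\qquad F_2=e^{\zeta(x+y-a\varepsilon N)} .$$
In every state,
$$\mathcal LF_2=\big(-\zeta x+O(\zeta^2N)\big)F_2,\qquad \mathcal LF_1\le C\zeta N\max(F_1,1).$$
For $\sigma=-1$ the second bound uses that $(1+r)F_1$ is bounded on $\{y\le0\}$. If $y\ge y_0$ and $x\le2a\varepsilon N$, then monotonicity of the rates gives
$$\mathcal LF_1/F_1\le\zeta N\big[\sigma\Gamma(\rho+2\sigma a\varepsilon,\,r_*+\sigma\varepsilon)+O(\zeta)\big]\le-c\varepsilon\zeta N,$$
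provided $a$ is small enough. If $x\ge a\varepsilon N/2$, then $\mathcal LF_2/F_2\le-c\varepsilon\zeta N$.

Suppose $y\ge y_0$. When $x\le a\varepsilon N/2$ we have $F_2\le e^{-cN^{1/4}}F_1$, and when $x\ge2a\varepsilon N$ we have $F_1\le e^{-cN^{1/4}}F_2$. So a term whose drift is not known to be negative is negligible. Suppose $y<y_0$. Then $F_1\le e^{\zeta y_0}$, and either $F_2\le F_1$ or $F_2$ has negative drift as above. In all cases, $F=F_1+F_2$ satisfies
$$\mathcal LF\le-c\varepsilon\zeta NF+C\zeta Ne^{\zeta y_0}.$$

The process is irreducible and nonexplosive. Foster's criterion [15] with $\sigma=1$ gives positive recurrence. For both signs, the drift inequality gives $\mathbf EF\le C\varepsilon^{-1}e^{\zeta y_0}$. Since $1+r\le Ce^{\zeta|y|/4}$ and $\zeta y_0\ge cN^{1/4}$, we obtain
$$\eta_N:=\mathbf E\big[1+r;\ |r-r_*|>2\varepsilon\big]\le\exp(-cN^{1/4}).$$

Now let $p_n=\mathbf P(Nb=n)$. Flow balance gives
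$$(n+1)p_{n+1}=N\,\mathbf E[\rho-\Gamma(b,r);\ Nb=n].$$
Here $\Gamma(b,r_*)$ has the sign of $b-\rho$, and $|\Gamma(b,r)-\Gamma(b,r_*)|\le|r-r_*|$. Hence
$$p_{n+1}\le(1-c\varepsilon)p_n+C\eta_N\quad\text{for } n\ge N(\rho+3\varepsilon),$$
$$p_n\le(1-c\varepsilon)p_{n+1}+C\eta_N\quad\text{for } n+1\le N(\rho-3\varepsilon).$$
Iterating $\lfloor\varepsilon N\rfloor$ times shows that $\mathbf P(|b-\rho|>5\varepsilon)\le\exp(-cN^{1/4})$. ∎

### 3.2 A drift inequality

From here to the end of Section 6.1, assume $(d_1,d_2)\neq(1,1)$. On $\mathcal E$ we then have $\varphi'\ge c$, and all $\alpha_i,\beta_i$ are bounded.

Write $\langle\cdot\rangle$ for the average over ordered pairs $(i,j)$ of servers. For $\gamma\in(0,1]$ and $L\ge1$, set
$$J(y)=\cosh\big(\gamma\min(|y|,L)\big),\qquad J_{ij}=J(X_i-X_j),\qquad R=\max_iX_i-\min_iX_i .$$

**Lemma 2.** *There is $\gamma_0>0$ such that, for each fixed $\gamma\le\gamma_0$ and every $L\ge1$, there is a function $\Psi\ge0$ of the state with the following properties. The constants may depend on $\gamma$ but not on $L$.*

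1. *On $\mathcal E$ we have $\mathcal L\Psi\le C-c\langle J_{ij}\rangle$.*
2. *Each transition changes $\Psi$ by at most $C\cosh(\gamma L)/N$.*
3. *If $R\le L$, then $\Psi\asymp\langle J_{ij}\rangle$.*

**Proof.** Let $V$ be the even function with $V(0)=1/\gamma$ and $V'(y)=\sinh(\gamma\min(y,L))$ for $y\ge0$. Then
$$J-1\le|V'|\le J,\qquad |V''|\le\gamma J,\qquad J(y+t)\le e^{\gamma|t|}J(y).$$
Let $A$ bound the $\alpha_i$ on $\mathcal E$, and put $\omega(0)=0$, $\omega(1)=A+1$, $\omega(2)=A+2$. With $\kappa=\rho^{d_1}(1-\rho)$ and $Z_i=X_i+\kappa s_i$, define
$$\Psi=\big\langle V(Z_i-Z_j)+\eta\,\omega(s_i+s_j)J_{ij}\big\rangle ,$$
where $\eta>0$ is chosen below. Properties 2 and 3 are immediate. We prove property 1 in three steps, with constants independent of $\gamma$.

**Step one (Expansion).** On $\mathcal E$, the mean of $\alpha_i$ over the idle servers is $\bar\alpha=\rho/(1-\rho)+O(\varepsilon)$. The mean of $\beta_i$ over the busy servers is $\bar\beta=\rho^{d_1}+O(\varepsilon)$. Thus $\bar\beta-\kappa(1+\bar\alpha)=O(\varepsilon)$, and
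$$\mathcal LZ_i=\kappa\bar\alpha+U_i-\delta_i+O(\varepsilon),\qquad U_i=s_i(\beta_i-\bar\beta)+\kappa(1-s_i)(\alpha_i-\bar\alpha).$$
Transitions involving $i$ or $j$ have total rate at most $C+\delta_i+\delta_j$. Write $V'_{ij}=V'(X_i-X_j)$. Taylor's formula and the oddness of $V'$ give
$$\mathcal L\langle V(Z_i-Z_j)\rangle\le2\langle U_iV'_{ij}\rangle-\big\langle|\delta_i-\delta_j|\,|V'_{ij}|\big\rangle+C\big\langle(\varepsilon+\gamma+\gamma\delta_i)J_{ij}\big\rangle. \tag{2}$$

**Step two (The idle servers).** For every nondecreasing $f$,
$$\sum_{i\text{ busy}}(\beta_i-\bar\beta)f(X_i)\le0,\qquad
\sum_{i\text{ idle}}(\alpha_i-\bar\alpha)f(X_i)\le-\frac cN\sum_{i,i'\text{ idle}}|f(X_i)-f(X_{i'})| .$$
It suffices to check this for $f=\mathbf 1_{[k,\infty)}$. The first inequality then holds because $\psi$ is nondecreasing. The second holds because $\varphi'\ge c$ implies
$$\int_0^{v_k}\varphi-v_k\bar\alpha\le-\frac c2\,v_k(1-b-v_k).$$

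Apply these inequalities to $f=V'(\cdot-X_j)$. Consider three idle servers with orbit sizes $x\le y\le z$. Taking the first as $j$ contributes $V'(z-x)-V'(y-x)$. Taking the second as $j$ contributes $V'(z-y)+V'(y-x)$. The sum is at least $V'(z-x)$, which is the largest of the three pairwise values of $|V'|$. Averaging over triples, and writing $\chi_{ij}=(1-s_i)(1-s_j)$, we obtain
$$2\langle U_iV'_{ij}\rangle\le-c_1\langle\chi_{ij}(J_{ij}-1)\rangle \tag{3}$$
for a constant $c_1>0$.

**Step three (The remaining pairs).** For $i\ne j$, the choice of $\omega$ gives $\mathcal L\,\omega(s_i+s_j)\le-1+C\chi_{ij}$. Hence
$$\mathcal L\langle\omega(s_i+s_j)J_{ij}\rangle\le\big\langle(-1+C_1\chi_{ij})J_{ij}\big\rangle+C\gamma\langle(1+\delta_i)J_{ij}\rangle+C. \tag{4}$$
Since $\delta_i$ is proportional to $X_i$,
$$|\delta_i-\delta_{i'}|J_{ij}\le|\delta_i-\delta_{i'}|J_{ii'}+|\delta_i-\delta_j|J_{ij}.$$
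Also $\delta_i\le r+N^{-1}\sum_{i'}|\delta_i-\delta_{i'}|$. Therefore
$$\langle\delta_iJ_{ij}\rangle\le r\langle J_{ij}\rangle+2\langle|\delta_i-\delta_j|J_{ij}\rangle\le C\langle J_{ij}\rangle+2\langle|\delta_i-\delta_j||V'_{ij}|\rangle. \tag{5}$$
Take $\eta=\min(1,c_1/C_1)$, and then take $\gamma_0$ small. Adding (2) and $\eta$ times (4), and using (3) and (5), gives $\mathcal L\Psi\le C-\frac\eta2\langle J_{ij}\rangle$. ∎

### 3.3 A time window

We shall use the following consequence of Doob's inequality. Suppose that, up to a stopping time, the process jumps at rate at most $CN$, and each jump changes a function $Z$ by at most $CN^{-3/4}$. Over a time interval of length $2T$, the stopped martingale part of $Z$ stays below $N^{-1/8}$ in absolute value, except with probability $O(TN^{-1/4})$. On that event, if $a>0$ and $\mathcal LZ\le A-aZ$ during an interval $[t_0,t]$ before the stopping time, then
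$$Z(t)\le e^{-a(t-t_0)}Z(t_0)+\frac Aa\big(1-e^{-a(t-t_0)}\big)+2N^{-1/8}. \tag{6}$$
The same statement applied to $-Z$ gives the corresponding lower bound.

Fix $L=4\ell/\gamma_0$ and $\gamma=\gamma_0/16$, so that $e^{\gamma L}=N^{1/4}$. Let $n-m$ be the number $\bar X(0)-r_*/\theta$ rounded towards zero. We call
$$k_i=X_i-n+m$$
the *level* of server $i$.

**Proposition 1.** *There is a constant $C_0$ such that, with probability tending to one, the following hold throughout $[0,T]$:*
$$\mathcal E,\qquad|\bar X-n|\le3,\qquad\max_i|k_i-m|\le L+3,\qquad\frac1N\sum_ie^{\gamma|k_i-m|}\le C_0. \tag{7}$$

**Proof.** First use Lemma 2 with the parameter $\gamma_0$. The total jump rate is at most $N(2+r)$, so $|\mathcal L\Psi|\le C(1+r)N^4$ everywhere. The function $\Psi$ is integrable, and $\mathbf E\mathcal L\Psi=0$. Lemma 1 then gives $\mathbf E[\langle J_{ij}\rangle;\mathcal E]\le C$. If $R\ge L$, then $\langle J_{ij}\rangle\ge N^2/2$. Hence the set $\mathcal G=\mathcal E\cap\{R<L\}$ satisfies $\mathbf P(\mathcal G^c)=O(N^{-2})$.

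In equilibrium, exits from $\mathcal G$ and entries into $\mathcal G$ occur at the same rate. A state from which $\mathcal G$ can be entered has total jump rate at most $CN$. So the process stays in $\mathcal G$ during $[-T,T]$ with probability $1-O(T/N)$.

Now use Lemma 2 with the parameter $\gamma$. On $\mathcal G$ we have $\Psi\le CN^{1/4}$ and $\mathcal L\Psi\le C-c\Psi$, and the jumps of $\Psi$ are $O(N^{-3/4})$. By (6), started at time $-T$, with probability tending to one $\Psi\le C$ throughout $[0,T]$. Jensen's inequality then gives $N^{-1}\sum_i\cosh\gamma(X_i-\bar X)\le C$.

Finally, $\bar X$ has jumps of size $1/N$ and drift $\Gamma(b,r)=O(\varepsilon)$. It therefore moves by $o(1)$ during $[0,T]$, with probability tending to one. Since $|\bar X(0)-n|<2$, (7) follows. ∎

Let $\tau$ be the first time $t\ge0$ at which (7) fails. If $\tau>0$, then either $n=m$, or $m\ge c/\varepsilon$ and $|n-m|\le C\varepsilon m$. Thus, before $\tau$, all levels are nonnegative and
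$$\delta_i=\theta\nu k_i\,(1+O(\varepsilon))=O(\ell). \tag{8}$$

## 4 A Single Extreme Orbit

We treat two cases together. The *upper end* corresponds to Theorem 1(b) and carries the sign $+$. The *lower end* corresponds to Theorem 1(a) and carries the sign $-$. We drop the sign from $\alpha^\pm,\beta^\pm,\Pi^\pm,G^\pm$. The *depth* of level $k$ is $j=k-m$ at the upper end and $j=m-k$ at the lower end.

The *reference chain* has states $(s,k)\in\{0,1\}\times\{0,1,\dots\}$ and generator $\mathcal L^0$. Its phase $s$ goes from $1$ to $0$ at rate $1$, and from $0$ to $1$ at rate $\alpha$. Its level $k$ rises at rate $\beta s$ and falls at rate $\hat\delta_k=\theta\nu k$. This is an infinite-server queue with interrupted Poisson input [8].

With $t=\delta/(\alpha+\delta)$, equation (1) is the characteristic equation of the positive symmetric matrix
$$M(\delta)=\begin{pmatrix}(\delta+t)/\beta&t/\sqrt\beta\\ t/\sqrt\beta&t\end{pmatrix}.$$
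Therefore $z$ increases in $\delta$, decreases in $\alpha$, and satisfies $\delta/\beta\le z\le C(1+\delta)$.

**Lemma 3.** *We have $z^-<1<z^+$. The factors $q_j=\Pi_j/\Pi_{j-1}$ satisfy*
$$1+c\le e^{|\log z^\pm|}\le q_j\le Cj.$$

**Proof.** At $(b,r)=(\rho,r_*)$, the function $\varphi$ is strictly increasing on $[0,1-\rho]$ and has mean $\rho/(1-\rho)$. Its endpoint values are $\alpha^+$ (when $d_1=1$) and $\alpha^-$. Thus $\alpha^+<\rho/(1-\rho)<\alpha^-$.

At $z=1$ and $\delta=\delta_*$, the left side of (1) minus the right side equals $\beta\alpha-\delta_*(1+\alpha)$. This is negative at the upper end, so $z^+>1$. It is positive at the lower end, while the same difference is negative at $z=\delta_*/\beta<1$. So $z^-<1$.

The lower bound on $q_j$ follows from $\hat\delta_m\le\delta_*<\hat\delta_{m+1}$. At the upper end, $q_j\le C(1+\hat\delta_{m+j})\le Cj$. At the lower end, with $k=m-j+1$, we have $q_j\le\beta/\hat\delta_k\le C(m+1)/k\le Cj$. ∎

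In particular, $G=O(\ell)$. Set $\Pi_{-1}=\Pi_{-2}=1$.

**Lemma 4.** *There is a function $h\ge3$ on the states of depth $j\ge0$ with the following properties.*

1. *At depths $j\ge1$ we have $\mathcal L^0h=0$, except that only $\mathcal L^0h\le0$ is asserted at level $0$.*
2. *At depth $j$ we have $h\ge c\Pi_{j-2}$, and $h$ times the total jump rate is at most $C\Pi_j$.*
3. *At each level, $|h(1,k)-h(0,k)|\ge c\max_sh(s,k)$.*

*For depths $O(\ell)$, the lemma remains true, with the same $\Pi_j$, when the rates $\alpha,\beta,\hat\delta_k$ are multiplied by three constants of the form $1+O(\varepsilon)$.*

**Proof.** For a function $H$, put $\Delta_k=H(1,k)-H(1,k-1)$ and $D_k=H(1,k)-H(0,k)$. The equations $\mathcal L^0H=0$ at a level $k\ge1$ are
$$\beta\Delta_{k+1}=\hat\delta_k\Delta_k+D_k,\qquad(\alpha+\hat\delta_k)D_k=\hat\delta_k(\Delta_k+D_{k-1}). \tag{9}$$
For $\xi_k=(\sqrt\beta\,\Delta_k,D_{k-1})$, they say that $\xi_{k+1}=M(\hat\delta_k)\xi_k$. Start this recursion from a positive vector with $\beta\Delta_k=D_{k-1}$. Then all later vectors are positive and satisfy $\beta\Delta_k\ge D_{k-1}$.

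Let $z_k$ be the larger eigenvalue of $M(\hat\delta_k)$, and $u_k=(\cos\vartheta_k,\sin\vartheta_k)$ its positive eigenvector. Then
$$\cot2\vartheta_k=\frac{\alpha+\hat\delta_k+1-\beta}{2\sqrt\beta}.$$
So $\vartheta_k$ is monotone in $k$, and $\cos\vartheta_k\ge c$. It follows that $\xi_k\cdot u_l\asymp|\xi_k|\asymp\Delta_k$ for all $k,l$. By symmetry of the matrix, $\xi_{k+1}\cdot u_k=z_k\,\xi_k\cdot u_k$. Replacing $u_k$ by $u_{k+1}$ on the left costs a factor $\exp(O(|\vartheta_{k+1}-\vartheta_k|))$. The angles have bounded total variation, and so
$$\Delta_{k+1}/\Delta_l\asymp z_lz_{l+1}\cdots z_k\qquad(l\le k). \tag{10}$$

**Case one (Upper end).** Start with $H(0,m)=D_m=\beta\Delta_{m+1}=1$. For $j\ge1$, (9), (10) and Lemma 3 give
$$H(1,m+j)\asymp\Delta_{m+j}\asymp D_{m+j}\asymp\Pi_{j-1}.$$
Also $H(0,k)-H(0,k-1)=\alpha D_k/\hat\delta_k>0$. We have $\hat\delta_{m+j}\asymp q_j$, and $q_j\le Cq_{j-1}$ for $j\ge2$. Hence $H(0,m+j)\ge c\Pi_{j-2}$. The total jump rate at depth $j\geq1$ is $O(q_j)$. Take $h=3H$.

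**Case two (Lower end).** Start at level $0$ with $D_0=\beta\Delta_1$, and scale so that $\Delta_{m+1}=1$. Then $\mathcal L^0H\ge0$ at level $0$. For $k=m-j$, (10) gives $\Delta_{k+1}\asymp\Pi_j$. Since $\hat\delta_k$ is bounded for $k\le m$, (9) gives $D_k\asymp\Delta_{k+1}$. The function $h(s,k)=3+H(1,m)-H(s,k)$ therefore satisfies $h\asymp\Pi_j$ and has the three properties.

Multiplying the rates by $1+O(\varepsilon)$ multiplies each entry of $M$, and hence each $z_k$, by $1+O(\varepsilon)$. A product of $O(\ell)$ factors changes by a bounded factor. This proves the last assertion. ∎

## 5 The Longest and the Shortest Orbit

Before $\tau$, the largest depth of a server differs by at most $3$ from the distance that appears in Theorem 1(a) or (b). The law of that distance does not depend on time. So Propositions 2 and 3 below prove parts (a) and (b).

### 5.1 No orbit goes much deeper than $G$

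**Proposition 2.** *For each large fixed integer $a$ and all large $N$,*
$$\frac2T\int_{T/2}^T\mathbf P\big(t<\tau,\ \text{some server has depth at least }G+a\text{ at time }t\big)\,dt\le Ce^{-ca}.$$

**Proof.** Let $A\ge1$ be fixed and put $W=AN$. Define a concave function $\Phi$ on $[3,\infty)$ by
$$\Phi(3)=0,\qquad\Phi'(u)=\frac{1+1/\log u}{1+u/W}.$$
Direct calculation gives
$$\Phi(u)\le4\min(u,W)\log u,\qquad-u^2\Phi''(u)\ge\frac{\min(u,W)}{2\log^2u}+\frac W9\mathbf 1\{u\ge W/2\}.$$
Put $f=\Phi(h)$ at nonnegative depths. At negative depths, give $f$ its value at depth $0$ in the same phase.

At a depth $j\ge1$, Lemmas 3 and 4 give $\log h\le Cj^2$. A change of phase occurs at rate at least $c$ and changes $h$ by at least $ch$. Since $\mathcal L^0h\le0$, concavity yields
$$\mathcal L^0f\le-cj^{-4}\min(h,W)-cW\mathbf 1\{h\ge W\}. \tag{11}$$
On the same and adjacent levels, $h$ is at most $Cj^3$ times its present value. So on these levels $f\le Cj^5\min(h,W)$.

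Consider a server of depth $j\ge1$ at a time before $\tau$. By (7), the fraction of servers of depth at least $j$ is at most $C_0e^{-\gamma j}$. Thus $\alpha_i$ is a mean of $\varphi$ within distance $C_0e^{-\gamma j}$ of an endpoint of $[0,1-b]$, and the same holds for $\beta_i$, $\psi$ and $[0,b]$. Together with (8), this shows that the rates of the server differ from the reference rates by $O(e^{-\gamma j}+\varepsilon\ell)$. The transition in which it serves a customer from its own orbit has rate $O(\ell/N)$.

Write $f_i,h_i$ for the values at server $i$. The error in replacing $\mathcal L^0f$ by $\mathcal Lf_i$ is at most
$$C(e^{-\gamma j}+\varepsilon\ell)\,j^5\min(h_i,W).$$
For a large constant $K$ and $K\le j\le L+3$, this is absorbed by half of the first term in (11). At depths below $K$, both $f_i$ and $\mathcal Lf_i$ are bounded. Let $Y$ be the number of servers of nonnegative depth with $h_i\ge W$. Then $F=\sum_if_i$ satisfies, before $\tau$,
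$$\mathcal LF\le CN-c\ell^{-6}F-cWY,\qquad 0\le F\le CNW\ell^2 .$$
Dynkin's formula first gives $\mathbf E[F(T/2);\tau>T/2]\le CN\ell^6$. Applied on $[T/2,T]$, it then gives
$$cW\int_{T/2}^T\mathbf E[Y(t);t<\tau]\,dt\le CN\ell^6+CNT .$$
So the time average of $\mathbf P(Y(t)\ge1,\,t<\tau)$ is at most $C/A$.

A server of depth at least $G+a$ has $h_i\ge c\Pi_{G+a-2}\ge c(1+c)^{a-3}N$. Take $A=c(1+c)^{a-3}$. ∎

### 5.2 Some orbit goes almost as deep as $G$

**Proposition 3.** *There is a constant $K_1$ such that, if $a\ge0$ is an integer and $x=G-a>K_1$, then*
$$\mathbf P\big(\tau>T,\ \text{no server has depth at least }x\text{ at time }T\big)\le\exp(-ce^{ca}).$$

If $G-a\le K_1$, the lower bound needed for Theorem 1 is trivial, because the distances there are nonnegative.

**Proof.** Choose an integer $K\ge1$ with $C_0e^{-\gamma K}\le1/2$. Before $\tau$, at least $N/2$ servers have depth in $[-K,K]$.

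Perturb the reference chain by factors $1+O(\varepsilon)$. At the upper end, decrease $\alpha$ and $\beta$ and increase $\hat\delta_k$. At the lower end, do the opposite. By (8) and the monotonicity of $\varphi$ and $\psi$, we can arrange that before $\tau$ every server satisfies
$$\alpha_i\ge\alpha,\quad\beta_i\ge\beta,\quad\delta_i\le\hat\delta_{k_i}\qquad\text{(upper end)}, \tag{12}$$
and the reverse inequalities at the lower end. We leave enough room for (12) to survive a change of $\alpha_i$ or $\delta_i$ by a factor $1+O(\ell/N)$.

Kill the perturbed chain at rate $1$ while its depth is at most $K$, and define
$$p_u(s,k)=\tfrac12\,\mathbf P_{s,k}\big(\text{alive and of depth at least }x\text{ at time }u\big).$$
The backward equation is $\partial_up_u=\mathcal L^0p_u-\mathbf 1\{\text{depth}\le K\}p_u$.

Two copies of the chain can be coupled so as to preserve the coordinatewise order. Let them change phase together when their phases agree, share the arrival clock, and step down together when their levels agree. The deeper copy has the smaller killing rate. Hence $p_u$ is nondecreasing in $s$ and $k$ at the upper end, and nonincreasing in both at the lower end. Among states of depth in $[-K,K]$, it is therefore smallest at a state $o$ that does not depend on $u$.

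**Step one (A product supermartingale).** Put
$$\Xi_t=\prod_i\big(1-p_{T-t}(s_i,k_i)\big).$$
A retrial from orbit $i$ that seizes a different server lowers one level and raises one phase. It multiplies $\Xi$ by $(1+y)(1+y')$, where $yy'\le0$ by monotonicity. This factor is at most $1+y+y'$. For an upper bound on $\mathcal L\Xi$, we may thus treat the two moves separately.

A retrial from orbit $i$ that seizes server $i$ leads from $(0,k)$ to $(1,k-1)$. At the upper end, $p_u(1,k-1)\ge p_u(0,k-1)$, and we count it as a step down only. At the lower end, $p_u(1,k-1)\ge p_u(1,k)$, and we count it as a seizure only. This changes $\alpha_i$ or $\delta_i$ by a factor $1+O(\ell/N)$.

Monotonicity and (12) now give, before $\tau$ and with $u=T-t$,
$$\frac{(\partial_t+\mathcal L)\Xi_t}{\Xi_t}\le\sum_i\frac{(\partial_up_u-\mathcal L^0p_u)(s_i,k_i)}{1-p_u(s_i,k_i)}\le-\frac N2\,p_u(o).$$
We have $\Xi_0\le1$, and $\Xi_T=1$ when no server has depth at least $x$. So the probability in the proposition is at most
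$$\exp\Big(-\frac N2\int_0^Tp_u(o)\,du\Big). \tag{13}$$

**Step two (The integral).** Let $h$ be given by Lemma 4 for the perturbed chain. Choose a constant $K_1>K$ such that both values of $h$ at depth $K_1$ are at least twice both values at depth $K$.

From $o$, the chain reaches depth $K_1$ alive within one time unit with probability at least $c$. Indeed, a bounded number of transitions suffices, and the rates involved lie between two positive constants. At the lower end this uses $\hat\delta_{m-j+1}\ge c/j$.

Restart the chain at depth $K_1$, and let $\sigma$ be the time at which it reaches depth $K$ or $x$. No killing occurs before $\sigma$. Let $B$ be the event that it reaches $x$ first, and let $h_\sigma$ be the value of $h$ at time $\sigma$. Optional stopping gives $\mathbf E[h_\sigma;B]\ge1$.

Properties 1 and 3 of Lemma 4 imply $\mathcal L^0\sqrt h\le-c\sqrt h$. Hence $\mathbf P(\sigma>\ell^2)\le Ce^{-c\ell^2}$. As $h_\sigma\le C\Pi_x\le CN$, it follows that
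$$\mathbf E[h_\sigma;\ B,\ \sigma\le\ell^2]\ge1/2 .$$
On $B$, property 2 shows that the next holding time, truncated at $1$, has conditional mean at least $ch_\sigma/\Pi_x$. Therefore
$$\int_0^Tp_u(o)\,du\ge\frac c{\Pi_x}\ge\frac{c(1+c)^a}N .$$
Substituting this in (13) proves the proposition. ∎

### 5.3 Two or more primary choices

**Proof of Theorem 1(c).** Write $d=d_1\ge2$. Let $u_j$ be the fraction of servers of level at least $m+j$. Let $\tilde w_j$ be the fraction that are also busy. We apply (6) to $O(\log\ell)$ functions, so with probability tending to one all the applications are valid and $\tau>T$.

**Upper bound.** Let $K$ be a large constant. For $j>K$, put
$$Z_j=\frac1N\sum_{i:\,k_i\ge m+j}e^{\gamma(k_i-m-j)}\ \ge u_j .$$
By (7), $Z_j\le C_0$ and its jumps are $O(N^{-3/4})$. Servers enter the sum at total rate at most $Nu_{j-1}^d$. A server in the sum has $\delta_i\ge\delta_*/2$, and a busy one has $\beta_i\le d\,u_K^{d-1}$, which is small. Hence
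$$\mathcal LZ_j\le u_{j-1}^d-cZ_j .$$
By (6), we have $u_j\le a_j$ on $[(j-K)\ell^2,T]$, where
$$a_K=C_0e^{-\gamma K},\qquad a_j=C_2\max\big(a_{j-1}^d,N^{-1/8}\big),$$
and $C_2\ge1$ does not depend on $K$. Take $K$ so large that $C_2a_K\le e^{-1}$. By induction,
$$a_j\le\max\big(C_2^{-1}\exp(-d^{\,j-K}),\ C_2N^{-1/8}\big).$$
Thus, for $j_1=K+\lceil\log_d\ell\rceil$, we have $u_{j_1}\le N^{-1/9}$ on $[T/2,T]$ with probability tending to one.

Let $\tau'$ be the first time $t\ge T/2$ at which $t\ge\tau$ or this bound fails. On $[T/2,\tau')$, busy servers of level at least $m+j_1$ have $\beta_i\le CN^{-1/9}$. So
$$Z=\sum_iN^{(k_i-m-j_1)_+/10}$$
satisfies $\mathcal LZ\le CN-cZ$ and $Z\le e^{C\ell^2}$ there. Hence $\mathbf E[Z(T);\tau'>T]\le CN$. By Markov's inequality, with probability tending to one no level exceeds $m+j_1+10$ at time $T$.

**Lower bound.** For a large constant $K$, (7) gives $\tilde w_{-K}\ge\rho/2$. Primary arrivals increase $\tilde w_j$ at rate $\rho(\tilde w_{j-1}^d-\tilde w_j^d)$, and seizures cannot decrease it. Accounting for services and for steps down from level $m+j$, we obtain
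$$\mathcal L\tilde w_j\ge\rho\tilde w_{j-1}^d-C(1+|j|)\tilde w_j .$$
By (6), we have $\tilde w_j\ge a_j$ on $[j+K,T]$, as long as the numbers
$$a_{-K}=\rho/2,\qquad a_j=\frac{c\,a_{j-1}^d}{1+|j|}-2N^{-1/8}$$
remain positive. While the first term is at least $N^{-1/9}$,
$$\log(1/a_j)\le d\log(1/a_{j-1})+\log\big(C(1+|j|)\big),$$
and so $\log(1/a_j)\le Cd^{\,j}$. The recursion can therefore be continued up to $j=\log_d\ell-C$. Some server has at least that level above $m$ at time $T$.

Since $|\bar X-n|\le3$, the two bounds prove part (c). ∎

## 6 Computation of the Constants

### 6.1 Slow retrials

**Proof of Corollary 1.** The inequalities follow from Lemma 3. Suppose $\theta=O(\ell^{-2})$. Then $m\ge c\ell^2$. The root $z$ is smooth in $\delta$ near $\delta_*$, so $\log q_j=|\log z^\pm|+O(\theta j)$ for $j=O(\ell)$. Summing gives
$$\log\Pi_j=j|\log z^\pm|+O(1).$$
Hence $G^\pm=\ell/|\log z^\pm|+O(1)$, and Theorem 1 applies. ∎

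**Example one: The second retrial probe.** Take $\rho=1/2$, $d_1=1$ and $d_2=2$. Then $r_*=1/3$, $\alpha^+=5/6$ and $\alpha^-=7/6$. Equation (1) gives
$$z^+=\frac{31+\sqrt{649}}{52},\qquad z^-=\frac{35+\sqrt{817}}{68}.$$
For $\theta=O(\log^{-2}N)$, the longest orbit lies about $12.1\log N$ above the average, and the shortest about $14.9\log N$ below it. The average itself is asymptotic to $1/(3\theta)$.

**Example two: Many retrial probes.** For $d_1=1$,
$$\alpha^+=\rho\Big(1+\frac{d_2}{\rho^{-d_2}-1}\Big)$$
decreases to $\rho$ as $d_2$ grows. So $z^+$ increases to the larger root of
$$(1+\rho)z^2-(1+\rho)^2z+\rho^2=0 .$$
For $\theta=O(\log^{-2}N)$, each additional retrial probe thus lowers the coefficient of $\log N$ for the longest orbit, but only towards a positive limit. At $\rho=1/2$ the limit is about $3.1$. A second primary probe, by contrast, reduces the excess to $\log_2\log N+O_P(1)$.

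**Example three: A fixed retrial rate.** If $d_1=1$, $d_2\ge2$ and $\theta$ is constant, then $q_j\asymp j$ and $\Pi_j^+=j!\,e^{O(j)}$. Thus $G^+\sim\log N/\log\log N$. The products $\Pi_j^+$ describe the passage from this regime to the logarithmic one.

### 6.2 Blind retrials

**Proof of Theorem 2.** Since $d_1=1$, a primary customer is blocked with probability $b$. It then joins the orbit of a uniformly chosen busy server; call this orbit its label. With blind retrials, the labels affect neither the server states nor the retrial times.

Run the stationary process up to time $t=1/\theta$. Let $\mathcal F$ be generated by the initial state and the whole evolution, except for the labels assigned after time $0$. Given $\mathcal F$, these labels are independent. So $\bar X(t)$ is $\mathcal F$-measurable, and each $X_i(t)$ is an $\mathcal F$-measurable number plus a sum of conditionally independent Bernoulli variables. A customer who arrived when $B$ servers were busy, and who is still in orbit, contributes $1-1/B$ to $\sum_i\operatorname{Var}(X_i(t)\mid\mathcal F)$.

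Count the customers blocked during $[0,t]$ at a time when $b\ge\rho/2$, and whose first retrial interval exceeds $1/\theta$. All of them are in orbit at time $t$. Their counting process has intensity $e^{-1}\rho Nb\,\mathbf 1\{b\ge\rho/2\}$. By Lemma 1 and Markov's inequality, its compensator at time $t$ is at least $cN/\theta$ with probability tending to one. Its martingale part has variance at most $N/\theta$. So the count is also at least $cN/\theta$ with probability tending to one.

On that event, some $\mathcal F$-measurable index $i$ has $\operatorname{Var}(X_i(t)\mid\mathcal F)\ge c/\theta$. The Berry–Esseen theorem gives
$$\mathbf P\big(|X_i(t)-\bar X(t)|\le x\mid\mathcal F\big)\le C(x+1)\sqrt\theta .$$
Taking expectations proves the theorem. ∎

## 7 Concluding remarks

The two choice numbers balance the orbits in different ways. Primary probes act directly and give a doubly logarithmic excess. Retrial probes act through the busy periods of the servers. On their own they keep the imbalance at $O(\log N)$ for arbitrarily slow retrials, and they do so at no cost in mean delay compared with blind retrials.

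Our proofs use a fixed load and exponential times, and they do not identify the laws of the $O_P(1)$ terms. As $\rho\to1$ with $d_1=1$, the difference between the busy fractions at the two ends vanishes. It would be interesting to find the joint scaling of $\rho$, $\theta$ and $N$ at which retrial probes cease to balance the orbits.
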